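# Optimistic Posterior Sampling with a Price of Confidence Set by Coverability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regret over $T$ episodes in a stage-dependent Markov decision process with $S$ states, $A$ actions and horizon $H$. Existing guarantees at confidence $1-\delta$ are of order at least $\sqrt{H^3SAT\log(1/\delta)}$. We show that $\log(1/\delta)$ does not have to multiply the number of states. We give a polynomial-time variant of the OPSRL algorithm of Tiapkin et al. (2022) with regret
$$O\Big(\sqrt{H^3AT\,\big(S+\mathrm{Cov}\cdot\log(1/\delta)\big)}\Big)+\widetilde O(H^2SA).$$
Here $\mathrm{Cov}\in[1,S]$ is the state coverability of the environment, which the algorithm does not know. The leading term is therefore $\sqrt{H^3SAT}$, without any logarithm, down to failure probability $\exp(-S/\mathrm{Cov})$. We prove matching lower bounds, including the constant of the confidence term. After a polylogarithmic burn-in, they determine the minimax high-probability regret up to universal constants, with no condition linking $S$ and $H$.

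## 1 Introduction

A reinforcement learning agent has to collect rewards in an environment that it learns about only by acting. We consider an episodic Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$, whose transitions may change from step to step. Over $T$ episodes, every agent has worst-case expected regret $\Omega(\sqrt{H^3SAT})$ (Domingues et al., 2021). Our question is how much more it must pay for a guarantee that fails with probability at most $\delta$.

Algorithms based on *bonuses* have matched this lower bound up to logarithms since Azar et al. (2017). Let $\ell$ denote a quantity of order $\log(HSAT/\delta)$. Zhang et al. (2024) proved a bound of order $\sqrt{H^3SAT\ell^5}$ for all $T$. Lee and Oh (2025) obtained at most $\sqrt{H^3SAT\ell^2}$, with a second-order term quadratic in $S$. Recently, Zamir et al. (2026) reached $\sqrt{H^3SAT}+H^3S^2A\log^2T$ in expectation.

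A second family explores by *posterior sampling* (Osband et al., 2013). The unmodified method is minimax optimal up to logarithms in Bayesian regret (Goo and Hong, 2026), while worst-case guarantees concern optimistic variants (Agrawal and Jia, 2017). Our starting point is Theorem 3.1 of Tiapkin et al. (2022). It states that, with probability at least $1-\delta$, OPSRL has regret
$$O\big(\sqrt{H^3SAT\ell^3}+H^3S^2A\ell^3\big).\tag{1}$$

In all these high-probability bounds, $\log(1/\delta)$ multiplies $S$, because each state-action pair is protected against a deviation of probability $\delta$. Boosting an expectation bound by repetition, as Zamir et al. do for policy identification, gives the same product. The product also appears in the identification lower bound of Domingues et al. In their instances, however, the agent can reach any candidate state with certainty. In contextual bandits, where it has no control over the state, $\log(1/\delta)$ is only added to the complexity of the policy class (Beygelzimer et al., 2011).

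We show that the quantity interpolating between these two situations is the *coverability* of Xie et al. (2023). It is the sum, over states, of the largest probability of reaching each one. Our contributions are as follows.

- We propose Reach-OPSRL and prove a regret bound in which the confidence term depends on coverability instead of $S$ (Theorem 3.1). It improves (1) on every MDP. It also improves the rate $\sqrt{H^3SAT\log(1/\delta)}$, by a factor $\sqrt{\min\{\log(1/\delta),S/\mathrm{Cov}\}}$.
- We prove matching lower bounds over classes of bounded coverability (Theorem 3.2). In particular, $\sqrt{H^3SAT\log(1/\delta)}$ is not the minimax rate when $S\gg A^{H}$ (Corollary 3.3).

## 2 Setting

The MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H\ge2$, unknown transitions $p_h(\cdot|s,a)$ and known rewards $r_h(s,a)\in[0,1]$. Episodes start from a fixed state $s_1$. These are the assumptions of Tiapkin et al. (2022).

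**Policy and value functions.** Policies are deterministic and may depend on the step. We write $V_h^\pi$, $V_h^\star$ and $Q^\star_h$ for the usual value functions, which vanish at step $H+1$. We fix a policy $\pi^\star$ that is optimal from every state and step.

**Learning problem and regret.** Before episode $t$, the agent chooses $\pi^t$ from its past observations and its own randomness. It then observes a trajectory $(s^t_h,a^t_h)_h$. The regret is $\mathfrak R^T=\sum_{t=1}^T(V_1^\star-V_1^{\pi^t})(s_1)$.

**Coverability.** Let $d_h^\pi(s)$ be the probability that $\pi$ is in state $s$ at step $h$. Define
$$w_h(s)=\max_\pi d_h^\pi(s),\qquad \mathrm{Cov}_h=\sum_sw_h(s),\qquad \Sigma=A\sum_{h<H}(H-h)^2\,\mathrm{Cov}_h,$$
and $\mathrm{Cov}=\max_h\mathrm{Cov}_h$. The coefficient of Xie et al. equals $A\,\mathrm{Cov}$. Uniformly random actions reach $s$ at step $h$ with probability at least $A^{1-h}w_h(s)$. Hence
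$$1\le \mathrm{Cov}_h\le\min\{S,A^{h-1}\},\qquad \Sigma\le H^3A\,\mathrm{Cov}/3.\tag{2}$$
For example, $\mathrm{Cov}\le K$ if no transition probability exceeds $K/S$. The same holds if the state consists of a controlled part with $K$ values and an independent uncontrolled part of any size.

**Additional notation.** A *triple* is $x=(h,s,a)$ with $h<H$. We abbreviate $p_x$, $r_x$ and $w_x=w_h(s)$, and set $R_x=H-h$ and $N=HSA$. Thus $\Sigma=\sum_xR_x^2w_x$. We write $pf$ and $\mathrm{Var}_p(f)$ for the mean and variance of $f$ under $p$, and $u_\pm=\max\{\pm u,0\}$. Coordinates of a Dirichlet vector with parameter zero are zero.

## 3 Algorithm

As in OPSRL, we add an absorbing pseudo-state $s_0$ with reward $r_0>1$, and we plan with Dirichlet samples whose prior sits on $s_0$. The main change is the rule that sets the prior mass. Given $T$ and $\delta,\varepsilon\in(0,1)$, let
$$\rho=1/\lceil100/\varepsilon\rceil,\quad L=\log(13/\delta),\quad \ell=\log\frac{NT}{\rho\delta},\quad J=\lceil2\log(2T)\rceil/\rho,$$
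$$r_0=1+1/\rho,\quad n_0=\rho^{-3}J\ell\min\{S,L\},\quad c_0=Hn_0/\rho,\quad c=H\sqrt{T/N}.$$

**Batches and posterior draws.** The visits to each triple are grouped into consecutive batches of sizes $m_k=\rho^{-2}\lceil(1+\rho)^k/\rho\rceil$, $k\ge1$. Each batch consists of $\rho^{-2}$ equal *blocks*. A triple is in *phase* $k$ when it has completed exactly $k$ batches. Note that $m_{k+1}\le(1+2\rho)m_k$, and that phase $J$ is never reached.

When $x$ completes batch $k$, let $n(\cdot)$ be the next-state counts in that batch. For $j\le J$, draw independently
$$q^j_{x,k}\sim\mathrm{Dir}\big(n(\cdot)/\kappa_j\big),\qquad U^j_{x,k}\sim\mathrm{Unif}[0,1],\qquad\text{where }\kappa_j=\lceil\rho j\rceil .$$
These draws are kept throughout phase $k$.

**Estimated reach.** For $x$ in phase $k\ge1$ at episode $t$, and $F\ge0$ on $\mathcal S$, put
$$\mathcal P^t_xF=(1-n_0/m_k)_+\max_{j\le J}q^j_{x,k}F .$$
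In phase $0$, put $\mathcal P^t_xF=0$. Given a target $(h,s)$, start from $F_h=\mathbf 1_{\{s\}}$ and compute $F_{h'}(s')=\max_a\mathcal P^t_{(h',s',a)}F_{h'+1}$ for $h'<h$. Set $\hat w^t_{(h,s,a)}=F_1(s_1)$ and $\hat\Sigma^t=\sum_xR_x^2\hat w_x^t>0$.

**Credit.** Each triple holds a credit $y_x$, initially zero. At the start of episode $t$ it receives the deposit
$$\nu^t_x=\mu_tR_x^2\hat w^t_x,\qquad \mu_t=\sqrt{L/(8T\hat\Sigma^t)} .$$
Whenever it completes a block, its credit is multiplied by $1-\rho$. In phase $k$, after the deposit, we set $b^t_x=\bar y_x/(\rho m_{k+1})$. Here $\bar y_x$ is $y_x$ rounded up to the grid $\{H(1+\rho)^\iota:\iota=0,1,\dots\}$.

**Optimistic posterior sampling.** Let $x$ be in phase $k\ge1$. For $i\in I=\{1/\rho,\dots,J\}$, define
$$\beta^{t,i}_x=b^t_x+\frac{c_0+c/i}{m_k},\qquad\bar\omega=\min\Big\{1,\frac{\rho\beta^{t,i}_x}{(1-\rho)R_x}\Big\},\qquad\alpha=\frac{m_k\bar\omega}{1-\bar\omega}.$$
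Let $\omega$ be the $U^j_{x,k}$-quantile of $\mathrm{Beta}(\alpha/\kappa_j,m_k/\kappa_j)$, with $\omega=1$ if $\bar\omega=1$. Set
$$\tilde p^{\,t,i,j}_x=(1-\omega)q^j_{x,k}+\omega\,\delta_{s_0}.$$
For each fixed $\alpha$, this is a sample from the $\kappa_j$-inflated Dirichlet posterior with $\alpha$ pseudo-transitions to $s_0$. In phase $0$, set $\tilde p^{\,t,i,j}_x=\delta_{s_0}$.

Starting from $Q^t_H=r_H$, and with $V_h^t(s_0)=r_0(H-h+1)$, compute
$$Q^t_h(s,a)=r_x+\min_{i\in I}\max_{j\le i}\tilde p^{\,t,i,j}_xV^t_{h+1},\qquad V^t_h(s)=\max_aQ^t_h(s,a).\tag{3}$$
The index $i$ trades prior mass against the number of samples, and the minimum selects the least optimistic trade.

> **Algorithm 1: Reach-OPSRL.** For $t=1,\dots,T$:
> 1. Compute $\hat w^t$ and add $\nu^t_x$ to every credit.
> 2. Compute $Q^t$ by (3) and play a greedy policy $\pi^t$.
> 3. Multiply by $1-\rho$ the credit of each triple that has just completed a block.
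> 4. Make new draws for each triple that has just completed a batch.

### 3.1 Analysis

**Theorem 3.1.** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, for every MDP, every $T\ge1$ and every $\delta\in(0,1)$, Reach-OPSRL satisfies, with probability at least $1-\delta$,*
$$\mathfrak R^T\le(1+\varepsilon)\sqrt{\tfrac12\,\Sigma\,TL}+C_\varepsilon\Big(\sqrt{H^3SAT}+H\sqrt{TL}+H^2SA\min\{S,L\}\,\ell^3\Big).$$
*When run with $\delta=1/2$, it also satisfies $\mathbb E\,\mathfrak R^T\le C_\varepsilon(\sqrt{H^3SAT}+H^2SA\ell^3)$.*

The proof is in Appendix B. Taking $\varepsilon=1/2$ and using (2) gives the bound in the abstract.

For an integer $K\le S$, let $\mathfrak R^\star_K$ be the infimum of all $r$ for which some agent has $\mathbb P(\mathfrak R^T>r)\le\delta$ on every MDP with $\mathrm{Cov}\le K$. On this class, $\Sigma$ is at most
$$\Sigma_K=A\sum_{h<H}(H-h)^2\min\{K,A^{h-1}\}.$$

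**Theorem 3.2.** *Let $4\le K\le S$, $A\ge2$ and $H\ge3$.*

*(a) There is a universal constant $C$ such that, if $\delta\le1/C$ and $T\ge CHSA\log(1/\delta)$, then*
$$\mathfrak R^\star_K\ge C^{-1}\sqrt{T\big(H^3SA+\Sigma_K\log(1/\delta)\big)}.$$

*(b) For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. If $A$, $K$, $H/(1+\log_AK)$, $1/\delta$ and $T/(HSA\log(1/\delta))$ all exceed $C_\varepsilon$, then $\mathfrak R^\star_K\ge(1-\varepsilon)\sqrt{\frac12\Sigma_KT\log(1/\delta)}$.*

The proof is in Appendix D. Part (b) shows that the factor $\frac12$ in Theorem 3.1 cannot be lowered. Part (a) and Theorem 3.1 with $\varepsilon=1/2$ give the following.

**Corollary 3.3.** *Under the conditions of Theorem 3.2(a), if also $T\ge HSA\,\ell^8$, then up to universal constants*
$$\mathfrak R^\star_K\asymp\sqrt{T\big(H^3SA+\Sigma_K\log(1/\delta)\big)} .$$
*One algorithm attains this rate for all $K$. The choice $K=S$ gives the minimax rate over all MDPs.*

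**Computational complexity.** The backward induction takes $O(JHS^2A)$ operations and $O(J^2HSA)$ Beta quantiles per episode. The reach estimates take $O(JH^2S^3A)$ operations and change only when a phase changes. Each triple uses at most $J^2=O_\varepsilon(\log^2 2T)$ Dirichlet draws over the whole run.

**Comparison with OPSRL.** Even for $\mathrm{Cov}=S$, the factor $\ell^3$ under the root in (1) becomes $L$, and the second-order term becomes linear in $S$ up to logarithms. In exchange, the algorithm is less simple. It discards old batches, and its time-varying prior acts much like a bonus. We make no claim about unmodified OPSRL.

**Comparison with bonus-based algorithms.** Combined with $\mathfrak R^T\le HT$, Theorem 3.1 gives $O(\sqrt{H^3SAT\ell^4})$ for all $T$, against $\ell^5$ in Zhang et al. (2024). In expectation it has the leading order of Zamir et al. (2026), with $H^2SA\ell^3$ in place of $H^3S^2A\log^2T$. To our knowledge, no earlier minimax-rate bound for MDPs separates $S$ from $\log(1/\delta)$ in the leading term.

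### 3.2 Proof sketch

**Step 1. Credit.** Suppose that batch $k$ underestimates a triple by $\xi$. While the triple is neglected, its credit grows until the error is offset. Lemma B.3 bounds the remaining error, summed over episodes with weights $\nu^t_x$, by about $m_k\xi^2/4$. This is a multiple of the large-deviation exponent of the batch.

Optimism that grows with waiting time goes back to Dyna-Q+ (Sutton, 1990). The quadratic trade-off is the one behind inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020).

**Step 2. Optimism on average.** An error at $x$ lowers $V^t_1(s_1)$ by at most $\hat w^t_x$ times its size. Deposits proportional to $\hat w^t_x$ therefore suffice, and this is where coverability replaces $S$. One exponential moment bound then controls all triples together. The total underestimation is about $L/(8\mu)$, where $\mu\approx\sqrt{L/(8T\Sigma)}$.

Tolerating some underestimation follows Lee and Oh (2025). Weighting it by the occupancy of $\pi^\star$ follows Zamir et al. (2026). The minimum in (3) is a sampling analogue of the latter's variance-aware version of MOSS (Audibert and Bubeck, 2009).

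**Step 3. Regret bound.** The credit spent is at most the credit deposited, about $\mu T\Sigma$. Adding $L/(8\mu)$ gives $\sqrt{\Sigma TL/2}$. We handle the dependence between draws and values with the batching and profile-counting method of Zhang et al. (2024), extended to cover the rounded credits.

## 4 Conclusion

The cost of confidence in tabular reinforcement learning depends on how well the agent can steer the state, and optimistic posterior sampling can adapt to this quantity. Three questions remain. Our second-order term still contains products of $S$ and powers of $\log(1/\delta)$, so Corollary 3.3 needs a burn-in. Our lower bounds hold over classes, and a single MDP may admit a smaller, variance-dependent quantity than $\Sigma$. Finally, the algorithm needs $T$ and $\delta$, and its constants were chosen for the proof; we have not tested it empirically.

# Appendix

## A Notation

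The symbols $\lesssim$ and $C_\rho$ hide constants that depend only on $\rho$. We fix $z\in[1,\ell]$ and put
$$\bar\Sigma=(1+2\rho)\Sigma+\frac{H^3SA}{L},\qquad\bar\mu=\sqrt{\frac{L}{8T\bar\Sigma}},$$
$$\mathcal R=\sqrt{H^3SAT}+H\sqrt{Tz}+H^2SA\min\{S,L\}\ell^3 .$$
We assume $T\ge\ell$, since otherwise $\mathfrak R^T\le H\ell\le\mathcal R$. We use freely that $\rho\le1/100$, $L\le\ell$, $e^\ell\ge100$, $J\lesssim\ell$, $NJ\le4e^\ell$ and $cN=H^2T/c=\sqrt{H^3SAT}$. Since $m_k$ grows geometrically,
$$\sum_k\min\{um_k,1/(um_k)\}^{1/8}\lesssim1\quad\text{uniformly in }u>0.\tag{4}$$

For every $x$ and $1\le k\le J$, we generate in advance the $m_k$ next states of batch $k$ and the associated draws. These collections are independent across $(x,k)$. Revealing them as the visits occur reproduces the law of the interaction. Let $\mathcal G_h$ be the $\sigma$-field generated by the collections at steps $h$ and later.

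## B Proof of the regret bound

### B.1 Concentration events

**Lemma B.1 (weight of the pseudo-state).** *With probability at least $1-e^{-\ell}$, the following holds for all $t,i,j$ and all $x$ in a phase $k\ge1$. Write $\tilde p,q,\beta$ for $\tilde p^{\,t,i,j}_x,q^j_{x,k},\beta^{t,i}_x$, and extend any $f$ on $\mathcal S$ by $f(s_0)=r_0R_x$. Then $1-\omega\le(1-n_0/m_k)_+$, and*
$$\tilde pf\ge\min\{qf+\beta,R_x\}\quad\text{if }0\le f\le R_x\text{ on }\mathcal S,\tag{5}$$
$$\tilde pf\le qf+(1+4\rho)\beta\quad\text{if }f\ge0.\tag{6}$$

*Proof.* Let $\omega\sim\mathrm{Beta}(a,b)$ have mean $\bar\omega$. By Theorem 3.2 of Tiapkin et al. (2022), applied to two atoms, its tail beyond $u$ on either side of $\bar\omega$ is at most $\exp(-(a+b)\mathrm{kl}(\bar\omega,u))$. Since $\mathrm{kl}(\bar\omega,u)\ge(\bar\omega-u)^2/(2\max\{\bar\omega,u\})$, the tails beyond $(1\pm\rho)\bar\omega$ are at most $e^{-a\rho^2/4}$.

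If $\bar\omega<1$, our parameters satisfy $a\ge m_k\bar\omega/J\ge n_0/J\ge\rho^{-3}\ell$, so these tails are below $e^{-4\ell}$. All the uniforms lie in $(e^{-4\ell},1-e^{-4\ell})$, except with probability $2NJ^2e^{-4\ell}\le e^{-\ell}$. On that event, $|\omega-\bar\omega|\le\rho\bar\omega$ for all admissible parameters at once. Hence
$$\min\Big\{1,\frac{\rho\beta}{R_x}\Big\}\le\omega\le\frac{(1+\rho)\rho\beta}{(1-\rho)R_x}.$$
The first claim follows from $\beta\ge c_0/m_k$. For the others, write $\tilde pf=qf+\omega(r_0R_x-qf)$. Then use $r_0-1=1/\rho$ for (5), and $(1+\rho)^2/(1-\rho)\le1+4\rho$ for (6). ∎

**Lemma B.2 (reach).** *With probability at least $1-e^{-\ell}$, we have $\hat\Sigma^t\le\bar\Sigma$ for all $t$. Consequently, $\mu_t\ge\bar\mu$ and $\sum_{t,x}\nu^t_x\le\sqrt{LT\bar\Sigma/8}$.*

*Proof.* Fix a target $(h,s)$. Let $f_{h'}(s')$ be the largest true probability of reaching it from $s'$ at step $h'\le h$. Then $f_{h'}(s')\ge p_xf_{h'+1}$ for $x=(h',s',a)$.

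The function $\phi(u)=u+\rho u(1-u)$ is increasing and $(1+\rho)$-Lipschitz on $[0,1]$, with values in $[0,1]$. For $f=f_{h'+1}$,
$$p_x\phi(f)=\phi(p_xf)-\rho\mathrm{Var}_{p_x}(f),\qquad\mathrm{Var}_{p_x}(\phi(f))\le2\mathrm{Var}_{p_x}(f).$$
Apply Lemma C.1(a) with $\lambda=\rho/4$ and Markov's inequality. Except with probability $e^{-4\ell}$,
$$q^j_{x,k}\phi(f)\le\phi(p_xf)+\varepsilon_0n_0/m_k,\qquad\text{where }\varepsilon_0=\frac{16J\ell}{\rho n_0}\le\frac{\rho}{\min\{S,L\}}.$$
A union bound over targets and $(x,k,j)$ costs at most $N^2J^2e^{-4\ell}\le e^{-\ell}$.

We claim that $F_{h'}\le\phi(f_{h'})+\varepsilon_0$ in every episode. This holds at $h'=h$. Suppose it holds at $h'+1$. If $x$ is in phase $0$ or $m_k\le n_0$, then $\mathcal P^t_x=0$. Otherwise,
$$\mathcal P^t_xF_{h'+1}\le q^j_{x,k}\phi(f)+\varepsilon_0(1-n_0/m_k)\le\phi(f_{h'}(s'))+\varepsilon_0$$
for a maximizing $j$. This proves the claim, and so $\hat w^t_x\le(1+\rho)w_x+\rho/S+\rho/L$. Multiply by $R_x^2$ and sum. By (2), $\sum_xR_x^2\le\min\{S\Sigma,H^3SA\}$, which gives $\hat\Sigma^t\le\bar\Sigma$. ∎

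### B.2 Optimism

**Lemma B.3 (credit).** *For every triple $x$, every sequence of visits and all nonnegative deposits:*

*(a) $\sum_{t:\,x\text{ is visited}}b^t_x\le(1+\rho)\sum_t\nu^t_x+JH/\rho$.*

*(b) For all $k$ and $\xi\ge0$, $\ \sum_{t:\,x\text{ is in phase }k}\nu^t_x(\xi-b^t_x)_+\le(1+4\rho)\,m_{k+1}\xi^2/4$.*

*Proof.* In phase $k$, put $m=m_{k+1}$ and $b=y_x/(\rho m)$. Then $b\le b^t_x\le(1+\rho)b+H/(\rho m)$.

(a) The credit does not decrease within a block. The sum of $b$ over the $\rho^2m$ visits of a block is thus at most $\rho$ times the final credit of that block. This is the amount removed if the block is completed, and at most the remaining credit otherwise. So the sum of $b$ over all visits is at most the total deposit. The rounding term adds at most $H/\rho$ per phase.

(b) Let $\Psi(b)=\frac12(\xi-b)_+^2\in[0,\xi^2/2]$. By convexity, the deposit of episode $t$ lowers $\Psi$ by at least $\nu^t_x(\xi-b^t_x)_+/(\rho m)$. The end of a block raises $\Psi$ by at most
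$$\rho b\,\big(\xi-(1-\rho)b\big)_+\le\frac{\rho\,\xi^2}{4(1-\rho)}.$$
A phase has at most $\rho^{-2}$ blocks. The sum in (b) is therefore at most $\frac{m\xi^2}4\big(2\rho+\frac1{1-\rho}\big)$. ∎

**Proposition B.4 (optimism on average).** *On the events of Lemmas B.1 and B.2, outside a further event of probability $e^{-z}$,*
$$\mathcal D:=\sum_{t=1}^T(V^\star_1-V^t_1)(s_1)\le e^{9\rho}z\sqrt{\frac{T\bar\Sigma}{8L}}+C_\rho\mathcal R .$$

*Proof.* In this proof, $x$ ranges over the triples $(h,s,\pi_h^\star(s))$, and $d_x=d^{\pi^\star}_h(s)$.

*A comparison function.* We construct $\mathcal G_h$-measurable functions $\underline V_h:\mathcal S\to[0,H-h+1]$, starting from $\underline V_H=V^\star_H$. Given $f=\underline V_{h+1}$, let
$$\xi_{x,k}=\max_{i\in I}\Big(p_xf-\max_{j\le i}q^j_{x,k}f-\frac{c_0+c/i}{m_k}\Big)_+,\tag{7}$$
$$\Lambda_{x,k}=\frac{(1+4\rho)m_{k+1}}{4\bar\mu R_x^2},\qquad Z_{x,k}=\min\{Td_x\xi_{x,k},\ \Lambda_{x,k}\xi_{x,k}^2\}.$$
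Call $(x,k)$ *absorbed* if the first term attains this minimum. Let $\zeta_x$ be the largest absorbed $\xi_{x,k}$, or zero if there is none. Set
$$\underline V_h(s)=r_x+p_xf-\zeta_x .$$
The range is as claimed because $0\le\zeta_x\le p_xf$. Unrolling along $\pi^\star$ gives
$$T(V^\star_1-\underline V_1)(s_1)=T\sum_xd_x\zeta_x\le\sum_{\text{absorbed}}Z_{x,k}.\tag{8}$$

*Comparison with the algorithm.* Let $D^t_h=(\underline V_h-V^t_h)_+$ on $\mathcal S$. Put $u^t_x=(\xi_{x,k}-b^t_x)_+$ if $x$ is in a phase $k\ge1$ that is not absorbed, and $u_x^t=0$ otherwise. In a phase $k\ge1$, (5) and (7) give
$$\min_i\max_{j\le i}\tilde p^{\,t,i,j}_xf\ge p_xf-(\xi_{x,k}-b^t_x)_+\ge p_xf-\zeta_x-u^t_x .$$
The first claim of Lemma B.1 gives $\tilde p^{\,t,i,j}_xV^t_{h+1}\ge\tilde p^{\,t,i,j}_xf-\mathcal P^t_xD^t_{h+1}$. Hence
$$D^t_h(s)\le u^t_x+\mathcal P^t_xD^t_{h+1}.$$
This also holds in phase $0$, where $D^t_h(s)=0$. Moreover, $D_H^t=0$.

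The operators $\mathcal P^t_x$ are monotone, subadditive and positively homogeneous. By backward induction, $D_h^t\le\sum_x u^t_xF^x_h$, where the sum is over steps $h$ and later, and $F^x$ is the reach recursion whose target is the step and state of $x$. Thus $D^t_1(s_1)\le\sum_x\hat w^t_xu^t_x$.

By Lemma B.2, $\hat w^t_x\le\nu^t_x/(\bar\mu R_x^2)$. Lemma B.3(b) then bounds $\sum_tD^t_1(s_1)$ by the sum of the $Z_{x,k}$ that are not absorbed. Together with (8),
$$\mathcal D\le\sum_{x,k}Z_{x,k}.\tag{9}$$

*Exponential moment.* Let $\theta=8\bar\mu e^{-9\rho}$ and condition on $\mathcal G_{h+1}$. The $Z_{x,k}$ at step $h$ are then independent. By Lemma C.2(a), the variable $Y=2m_k\xi_{x,k}^2/((1+\rho)R_x^2)$ satisfies $\mathbb P(Y>u)\le e^{-u}$. Also $Z_{x,k}\le e^{7\rho}Y/(8\bar\mu)$. Therefore
$$\mathbb Ee^{(1+\rho)\theta Z_{x,k}}\le\mathbb E\exp(e^{-\rho}Y)\le(1-e^{-\rho})^{-1}\le2/\rho .$$
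Use $e^u\le1+ue^u$ and Hölder's inequality with exponents $\gamma=1+1/\rho$ and $1+\rho$:
$$\mathbb Ee^{\theta Z_{x,k}}\le1+(2/\rho)\,\theta Td_x\|\xi_{x,k}\|_\gamma .$$
Let $\sigma_x^2=\mathrm{Var}_{p_x}(\underline V_{h+1})$, which is $\mathcal G_{h+1}$-measurable. Apply Lemma C.2(b) and integrate out steps $1,2,\dots$ in turn. This yields
$$\mathbb E\exp\Big(\theta\sum_{x,k}Z_{x,k}-\theta C_\rho T\sum_xd_x\big(\sigma_x^2/c+H/T\big)\Big)\le1 .$$

Finally, $\underline V_h(s)\le1+p_x\underline V_{h+1}$ implies $\sigma_x^2\le p_x\underline V_{h+1}^2-\underline V_h(s)^2+2H$. Telescoping gives $\sum_xd_x\sigma_x^2\le2H^2$. By Markov's inequality, with probability at least $1-e^{-z}$,
$$\sum_{x,k}Z_{x,k}\le z/\theta+C_\rho(2H^2T/c+H^2).$$
Combine this with (9). ∎

### B.3 Proof of Theorem 3.1

Let $B=r_0H$ and $W^t=V^t-V^\star$ on $\mathcal S$, so that $|W^t|\le B$. At the triple $x$ visited at step $h$ of episode $t$, define
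$$e^t_h=Q^t_h(s^t_h,a^t_h)-r_x-p_xV^t_{h+1},\qquad g^t_h=V^\star_h(s^t_h)-Q^\star_h(s^t_h,a^t_h)\ge0 .$$
Both are zero at $h=H$. Put $P=\sum_{t,h}(e^t_h)_+$, $G=\sum_{t,h}g^t_h$ and $\Theta=\sum_{t,h}|e^t_h-g^t_h|$.

We apply Lemma C.3 twice, at a cost of $6e^{-z}$ in probability. For $V^\star$, the drifts $\Delta^t_h$ are nonnegative and sum to at most $HT+|M|$. Since $T\ge z$, it follows that
$$\mathcal V(V^\star)\lesssim H^2T.\tag{10}$$
For $W$, the drifts are $e^t_h-g^t_h$, and we obtain
$$G+\sum_{t,h}(e^t_h)_-=P+\mathcal D+M,\qquad|M|\le\rho\Theta+5Bz/\rho,\qquad\mathcal V(W)\le4B\Theta+16B^2z.\tag{11}$$

We next bound $P$. For each $(x,k)$, define the deterministic quantities
$$v=v_{x,k}=m_k\mathrm{Var}_{p_x}(V^\star_{h+1})/c^2,\qquad i=i_{x,k}=\min\big\{J,\max\{1/\rho,\lceil v^{-1/8}\rceil\}\big\},$$
with $i=J$ if $v=0$. Visits in phase $0$ contribute at most $Nm_1B\lesssim\mathcal R$ to $P$. For a visit in phase $k\ge1$, choose this $i$ in (3). By (6),
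$$(e^t_h)_+\le\underbrace{(1+4\rho)b^t_x}_{\mathbf{(A)}}+\underbrace{\frac{2(c_0+c/i)}{m_k}}_{\mathbf{(B)}}+\underbrace{\max_{j\le i}\big((q^j_{x,k}-p_x)V^\star_{h+1}\big)_+}_{\mathbf{(C)}}+\underbrace{\max_{j\le J}\big((q^j_{x,k}-p_x)W^t_{h+1}\big)_+}_{\mathbf{(D)}} .$$
Let $n_{x,k}\le2m_k$ be the number of visits to $x$ in phase $k$, and let $\psi(v)=\max\{v^{1/8},v\}$. By (4) and (10),
$$\Upsilon:=\sum_{x,k}\frac{n_{x,k}}{m_k}\psi(v_{x,k})\lesssim N+\mathcal V(V^\star)/c^2\lesssim N .$$

**Term (A).** By Lemmas B.2 and B.3(a), its total is at most $e^{5\rho}\sqrt{LT\bar\Sigma/8}+C_\rho\mathcal R$.

**Term (B).** Since $1/i\le1/J+\psi(v)$, its total is $\lesssim NJc_0+cN+c\Upsilon\lesssim\mathcal R$.

**Term (C).** This term vanishes if $v=0$, so assume $v>0$. Let $E_{x,k}$ be the least $u\ge0$ such that
$$m_k\cdot\mathbf{(C)}\le2ci\sqrt{v(1+u)}+HJ(\log J+u).$$
These variables are independent. Lemma C.1(b), the bound $\kappa_j\le i$ and a union bound over $j\le i$ give $\mathbb P(E_{x,k}>u)\le e^{-u}$.

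Put $E'_{x,k}=(E_{x,k}-|\log v|)_+$. Then $\mathbb Ee^{E_{x,k}/2}\le2$ and $\mathbb Ee^{E'_{x,k}/2}\le1+\min\{v,1/v\}$. By Markov's inequality and (4), except with probability $2e^{-z}$,
$$\sum_{x,k}E_{x,k}\lesssim NJ+z,\qquad\sum_{x,k}E'_{x,k}\lesssim N+z .$$
From $i\lesssim\max\{1,v^{-1/8}\}$ we get $i\sqrt{v(1+|\log v|)}\lesssim\psi(v)$ and $i^2v\lesssim\psi(v)$. Hence
$$i\sqrt{v(1+E_{x,k})}\lesssim\psi(v)+\sqrt{\psi(v)E'_{x,k}} .$$
By Cauchy–Schwarz, the total of (C) is
$$\lesssim c\Upsilon+c\sqrt{\Upsilon(N+z)}+HJ(NJ\log J+z)\lesssim\mathcal R .$$

**Term (D).** A *schedule* lists, for each $x$ and $t$, the phase of $x$ and the grid exponent $\iota$ of its rounded credit. Credits never exceed $H\sqrt{LNT}$, so $\iota\lesssim\ell$. The exponent decreases only at the end of a block, and then by at most $2$. For each $x$, both sequences thus have total variation $\lesssim\ell$.

At most $(2T+1)^D$ integer sequences of length $T$, started from zero, have total variation at most $D$. The realized schedule therefore lies in a deterministic set of cardinality $\exp(C_\rho N\ell^2)$.

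For a fixed schedule $\tau$ in this set, let $W^{t,\tau}$ be the result of running (3) with the phases and rounded credits prescribed by $\tau$, minus $V^\star$. Then $W^{t,\tau}_{h+1}$ is $\mathcal G_{h+1}$-measurable. With $\lambda=\rho/(8B)$, define
$$X^\tau_{x,k}=\frac{\lambda m_k}J\max_{t\le T,\,j\le J}\Big((q^j_{x,k}-p_x)W^{t,\tau}_{h+1}-2\lambda\mathrm{Var}_{p_x}(W^{t,\tau}_{h+1})\Big)_+ .$$
Given $\mathcal G_{h+1}$, the variables at step $h$ are independent, and Lemma C.1(a) gives $\mathbb E[e^{X^\tau_{x,k}}\mid\mathcal G_{h+1}]\le1+TJ$. So $\mathbb E\exp(\sum_{x,k}X^\tau_{x,k})\le(1+TJ)^{NJ}$.

By a union bound, except with probability $e^{-z}$, we have $\sum_{x,k}X^\tau_{x,k}\lesssim N\ell^2$ for every $\tau$. Apply this to the realized schedule and use (11). The total of (D) is at most
$$2\lambda\mathcal V(W)+\frac{2J}\lambda\sum_{x,k}X^\tau_{x,k}\le\rho\Theta+C_\rho\mathcal R .$$

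**Conclusion.** We have shown $P\le P_0+\rho\Theta$, where $P_0=e^{5\rho}\sqrt{LT\bar\Sigma/8}+C_\rho\mathcal R$. Let $\mathcal D_0$ be the bound of Proposition B.4, and let $X=P_0+\mathcal D_0+5Bz/\rho$. By (11),
$$\Theta\le2P+\mathcal D+M\le2X+3\rho\Theta,\qquad G\le X+2\rho\Theta\le(1+5\rho)X .$$

Given the past, $G_t=\sum_hg^t_h$ has mean $\mathfrak r_t=(V^\star_1-V_1^{\pi^t})(s_1)$. From any state, the expected sum of the remaining gaps is at most $H$. The conditional second moment of $G_t$ is therefore at most $2H\mathfrak r_t$. Using $e^{-u}\le1-u+u^2/2$ for $u\ge0$,
$$\mathbb E\big[e^{-\rho G_t/H}\mid\text{past}\big]\le e^{-\rho(1-\rho)\mathfrak r_t/H}.$$
Thus $(1-\rho)\mathfrak R^T\le G+Hz/\rho$, except with probability $e^{-z}$.

The failure probabilities add up to at most $13e^{-z}$. Outside them,
$$\mathfrak R^T\le e^{16\rho}(L+z)\sqrt{\frac{T\bar\Sigma}{8L}}+C_\rho\mathcal R.\tag{12}$$
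For $z=L$, the first term is at most $e^{17\rho}\big(\sqrt{\Sigma TL/2}+\sqrt{H^3SAT}\big)$, and $e^{17\rho}\le1+\varepsilon$. This proves the first claim.

For $\delta=1/2$, the right side of (12) is $\lesssim z\sqrt{H^3SAT}+H^2SA\ell^3$. Integrate this tail bound over $z\in[1,\ell]$. The remaining event has probability at most $13e^{-\ell}$, and on it $\mathfrak R^T\le HT$. This proves the second claim. ∎

## C Deviation inequalities

A *draw with inflation $\kappa\ge1$ from $m$ observations* is $q=\sum_l\Gamma_l\delta_{s_l}/\sum_l\Gamma_l$, where the $s_l\sim p$ and $\Gamma_l\sim\mathrm{Gamma}(1/\kappa,1)$, $l\le m$, are independent. This is the law of $q^j_{x,k}$. In Lemmas C.1 and C.2, $f$ is fixed, $\sigma^2=\mathrm{Var}_p(f)$ and $\bar f_l=f(s_l)-pf$. Probabilities are over both the observations and the weights.

**Lemma C.1.** *Suppose that $\max f-\min f\le B$ and $\kappa\le J$.*

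*(a) For $0<\lambda\le1/(2B)$, $\ \mathbb E\exp\big(\frac{\lambda m}J[(q-p)f-2\lambda\sigma^2]\big)\le1$.*

*(b) For $u\ge0$, $\ \mathbb P\big(m(q-p)f>2\sigma\sqrt{m\kappa u}+B\kappa u\big)\le e^{-u}$.*

*Proof.* The sum $\sum_l\Gamma_l$ has mean $m/\kappa$ and is independent of $q$. For $0<\lambda<1/B$, two applications of Jensen's inequality give
$$\mathbb Ee^{\frac{\lambda m}\kappa(q-p)f}\le\mathbb Ee^{\lambda\sum_l\Gamma_l\bar f_l}=\big(\mathbb E(1-\lambda\bar f_1)^{-1/\kappa}\big)^m\le\Big(\mathbb E\frac1{1-\lambda\bar f_1}\Big)^{m/\kappa}\le\exp\Big(\frac m\kappa\cdot\frac{\lambda^2\sigma^2}{1-\lambda B}\Big).$$
The last step uses $\frac1{1-y}=1+y+\frac{y^2}{1-y}$. Part (a) follows by Jensen's inequality for the power $\kappa/J$. Part (b) is the sub-gamma tail bound with variance factor $2m\kappa\sigma^2$ and scale $B\kappa$ (Boucheron et al., 2013, Section 2.4). ∎

**Lemma C.2.** *Let $f:\mathcal S\to[0,R]$ with $R\le H$. Let $\xi_k$ be given by (7), and let $\gamma=1+1/\rho$. Then:*

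*(a) $\mathbb P(\xi_k>u)\le\exp\big(-2m_ku^2/((1+\rho)R^2)\big)$ for $u\ge0$.*

*(b) $\sum_{k\le J}\|\xi_k\|_\gamma\lesssim\sigma^2/c+H/T$.*

*Proof.* Write $m=m_k$ and $q^j=q^j_{x,k}$.

(a) The first $1/\rho$ draws have no inflation. If $\bar q$ is their average, then $\xi_k\le((p-\bar q)f)_+$. Let $\hat p$ be the empirical law of the batch.

Given the observations, the moment generating function of $(q^1-\hat p)f$ is convex in $(f(s_l))_l\in[0,R]^m$, so it is largest at a vertex. At a vertex the variable is zero, or $R$ times a centered $\mathrm{Beta}(a,m-a)$ variable. This Beta law is sub-Gaussian with variance proxy $1/(4(m+1))$ (Marchal and Arbel, 2017). So $(\bar q-\hat p)f$ has conditional proxy $\rho R^2/(4m)$. By Hoeffding's lemma, $(\hat p-p)f$ has proxy $R^2/(4m)$. The two proxies add, which gives (a).

(b) Lemma C.1(b), applied to $-f$, provides $E\ge0$ with $\mathbb P(E>u)\le e^{-u}$ and
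$$(p-q^1)f\le2\sigma\sqrt{E/m}+HE/m .$$
Put $\chi=(2HE-c_0/2)_+$. Integrating its tail gives $\|\chi\|_\gamma\lesssim He^{-c_0/(4H\gamma)}\le He^{-2\ell}$, which sums over $k$ to $\lesssim H/T$.

If $m\sigma^2\le\rho^{-2}JH^2$, then $2\sigma\sqrt{mE}\le m\sigma^2/H+HE\le c_0/2+HE$. In this case $\xi_k\le\chi$.

Now suppose that $m\sigma^2>\rho^{-2}JH^2$, and let $\mathcal B_i=\{\max_{j\le i}q^jf<pf\}$. We claim that
$$\mathbb P(\mathcal B_i)\le3e^{-\rho i/12}.\tag{13}$$
By the multiplicative Chernoff bound and Bernstein's inequality, the conditions
$$\sum_l\bar f_l^2\ge m\sigma^2/2,\qquad-\sum_l\bar f_l\le\tfrac12\sqrt{\rho im\sigma^2}$$
fail with probabilities at most $e^{-m\sigma^2/(8H^2)}\le e^{-J}$ and $e^{-\rho i/12}$, respectively.

Fix observations satisfying both conditions, and take $j\in[i/2,i]$, so that $\rho i/2\le\kappa_j\le J$. The sum $\sum_l\Gamma_l\bar f_l$ has mean $\sum_l\bar f_l/\kappa_j$ and variance $\sum_l\bar f_l^2/\kappa_j$. Its mean is thus at least minus one standard deviation.

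The Berry–Esseen theorem for independent summands bounds the Kolmogorov distance to the normal law by the Lyapunov ratio, with a constant below one (Shevtsova, 2010). Since $\mathbb E|\Gamma_l-1/\kappa_j|^3\le7/\kappa_j$, this ratio is at most
$$7H\sqrt{\kappa_j\big/\textstyle\sum_l\bar f_l^2}\le7\sqrt2\,\rho\le0.1 .$$
A standard normal variable exceeds one with probability above $0.15$. So $q^jf\ge pf$ with conditional probability at least $0.05$. There are at least $i/2$ such indices $j$, their draws are conditionally independent, and $0.95^{i/2}\le e^{-\rho i/12}$. This proves (13).

By (7),
$$\xi_k\le\chi+\sum_{i\in I}\Big(2\sigma\sqrt{E/m}-\frac c{im}\Big)_+\mathbf 1_{\mathcal B_i}.$$
Use $(a-b)_+\le\min\{a,a^3/b^2\}$, Cauchy–Schwarz and (13). With $v=m\sigma^2/c^2$, the sum over $i$ has $L^\gamma$ norm
$$\lesssim\sum_ie^{-\rho i/(24\gamma)}\min\Big\{\frac\sigma{\sqrt m},\frac{i^2\sigma^3\sqrt m}{c^2}\Big\}\lesssim\frac{\sigma^2}c\min\{v,1/v\}^{1/2}.$$
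Summing over $k$ with (4) proves (b). ∎

The last lemma is a pathwise form of the total-variance argument used by Azar et al. (2017) and Zhang et al. (2024).

**Lemma C.3.** *Let $f^t_h:\mathcal S\to[-B,B]$ be determined before episode $t$ is played, with $f^t_{H+1}=0$. Write $p^t_h=p_h(\cdot|s^t_h,a^t_h)$ and define*
$$\Delta^t_h=f^t_h(s^t_h)-p^t_hf^t_{h+1},\qquad M=\sum_{t,h}\big(p^t_hf^t_{h+1}-f^t_{h+1}(s^t_{h+1})\big),\qquad\mathcal V(f)=\sum_{t,h}\mathrm{Var}_{p^t_h}(f^t_{h+1}).$$
*Then $\sum_tf^t_1(s_1)=\sum_{t,h}\Delta^t_h+M$. With probability at least $1-3e^{-z}$,*
$$\mathcal V(f)\le4B\sum_{t,h}|\Delta^t_h|+16B^2z,\qquad|M|\le\rho\sum_{t,h}|\Delta^t_h|+5Bz/\rho .$$

*Proof.* The identity is a telescoping sum. We use Freedman's inequality in the following form. A martingale with increments at most $1/\lambda$ and predictable variance $\mathcal V$ exceeds $\lambda\mathcal V+z/\lambda$ with probability at most $e^{-z}$.

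Let $M'$ be defined like $M$, with $f^2$ in place of $f$. Its increments are at most $B^2$, and its predictable variance is at most $4B^2\mathcal V(f)$. Telescoping the squares gives $\mathcal V(f)\le M'+2B\sum_{t,h}|\Delta^t_h|$. Freedman's inequality for $M'$ with $\lambda=1/(8B^2)$ gives the first bound. For the second, apply it to $\pm M$ with $\lambda=\rho/(4B)$ and substitute the first bound. ∎

## D Proof of the lower bounds

Both constructions adapt the instances of Domingues et al. (2021). For bandits, high-probability lower bounds by change of measure were given by Gerchinovitz and Lattimore (2016).

We use a *good* absorbing state with reward $1$, a *bad* absorbing state with reward $0$, and $k$ *neutral* states with reward $1/2$. At designated steps, $A-1$ actions of each neutral state are *arms*. Unless stated otherwise, every other action leaves the state unchanged. An arm $x$ with *advantage* $a$ leads to the good state with probability $1/2+a/R_x$, and to the bad state otherwise.

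An episode pulls at most one arm. Its expected return is $H/2$ plus the advantage of that arm, if there is one.

### D.1 The term $\sqrt{H^3SAT}$

Take $k=S-2$. At step $1$, every action leads to a uniformly random neutral state. Arms are available at the steps $h\ge2$ with $H-h\ge(H-2)/2$. Then $\mathrm{Cov}\le3$. Each neutral state has $D\ge AH/6$ arms, and each arm has $R_x\ge H/6$.

Let $\Delta=\frac H{40}\sqrt{kD/T}$, which is at most $H/40$. Independently for each neutral state, give all its arms advantage $-\Delta$; then, with probability $1/2$, raise one uniformly chosen arm to $+\Delta$.

Fix a neutral state and the parameters of the other states. Let $\mathbb P_0$ be the law with no raised arm in this state, and $\mathbb P_x$ the law with arm $x$ raised. Let $N_x$ count the episodes whose policy would pull $x$ if sent to this state. The expected number of actual pulls under $\mathbb P_0$ is $\mathbb E_0N_x/k$. The chain rule and $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ give
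$$\mathrm{KL}(\mathbb P_0,\mathbb P_x)\le768\,\Delta^2\,\mathbb E_0N_x/(kH^2).$$
Since $\sum_xN_x\le T$, Pinsker's and Jensen's inequalities bound the total variation distance, averaged over $x$, by $1/2$. This state therefore contributes at least
$$\frac\Delta{2k}\Big(\sum_x\mathbb E_0N_x+\frac1D\sum_x\mathbb E_x[T-N_x]\Big)\ge\frac{\Delta T}{4k}$$
to the expected regret under the prior.

Thus $\mathbb E\,\mathfrak R^T\ge\Delta T/4$, while $\mathfrak R^T\le2\Delta T$ always. Some instance then has $\mathbb P(\mathfrak R^T\ge\Delta T/8)\ge1/15$. For $\delta<1/15$, this gives $\mathfrak R^\star_K\ge C^{-1}\sqrt{H^3SAT}$.

### D.2 The confidence term

Fix $\eta\in(0,1/5]$. Take
$$k=\min\{K-2,A^{H-2}\}\ge2,\qquad h_*=1+\lceil\log_Ak\rceil,\qquad R_*=H-h_*\ge1 .$$
Label the neutral states $0,\dots,k-1$ and the actions $0,\dots,A-1$. Before step $h_*$, action $a$ sends $s$ to $(As+a)\bmod k$. Every neutral state can then be reached with certainty at step $h_*$.

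Arms are available at the steps $h\ge h_*$ with $H-h\ge\eta R_*$. All states other than the neutral, good and bad ones are unreachable, so $\mathrm{Cov}\le K$. Set
$$\Sigma'=\sum_{\text{arms}}R_x^2\ge(1-\eta)(A-1)k\sum_{R=1}^{R_*}R^2,\qquad\Delta=(1-3\eta)\sqrt{\frac{\Sigma'\log(1/\delta)}{2T}} .$$
Under $\mathbb P_0$ all advantages are zero. Under $\mathbb P_x$, arm $x$ alone has advantage $\Delta$, and the regret is $\Delta(T-N_x)$, where $N_x$ counts the pulls of $x$.

Give arm $x$ the weight $\varpi_x=R_x^2/\Sigma'$. Since $\sum_xN_x\le T$, the arms with $N_x>(1+\eta)T\varpi_x$ have total weight at most $1/(1+\eta)$. Hence some arm $x$ satisfies
$$\mathbb P_0(\mathcal E)\ge\eta/2,\qquad\text{where }\mathcal E=\{N_x\le n\},\quad n=\lfloor(1+\eta)T\varpi_x\rfloor .$$
Let $u=2\Delta/R_x$. If $T\ge2\eta^{-3}HSA\log(1/\delta)$, then $u^2\le\eta$.

The event $\mathcal E$ depends on the outcomes of arm $x$ only through the first $n$ of them. Let $\mathcal L$ be their likelihood ratio $d\mathbb P_0/d\mathbb P_x$. Using $\cosh y\le e^{y^2/2}$ and $\operatorname{artanh}^2u\le u^2/(1-u^2)$,
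$$\mathbb E_0\mathcal L^\eta=\Big((1-u^2)^{-\eta/2}\cosh(\eta\operatorname{artanh}u)\Big)^n\le\exp\Big(\frac{\eta(1+\eta)nu^2}{2(1-u^2)}\Big)\le\delta^{-\eta(1-2\eta)} .$$
The last step uses $(1+\eta)^2(1-3\eta)^2/(1-\eta)\le1-2\eta$. Hölder's inequality gives $\mathbb P_0(\mathcal E)^{1+\eta}\le\mathbb P_x(\mathcal E)^\eta\,\mathbb E_0\mathcal L^\eta$. Therefore
$$\mathbb P_x(\mathcal E)\ge(\eta/2)^{1+1/\eta}\,\delta^{1-2\eta}>\delta$$
once $\delta$ is small enough in terms of $\eta$. Since $\varpi_x\le1/((A-1)k)$, we conclude that
$$\mathfrak R^\star_K\ge(1-3\eta)\Big(1-\frac{1+\eta}{(A-1)k}\Big)\sqrt{\tfrac12\Sigma'T\log(1/\delta)}.\tag{14}$$

**Proof of Theorem 3.2.** (a) Take $\eta=1/5$. For $h_*\le h<H$, we have $\min\{K,A^{h-1}\}\le2k$. For $h=h_*-j$ with $j\ge1$, we have $A^{h-1}\le2^{1-j}k$ and $H-h\le(1+j)R_*$. Summing over $h$ gives $\Sigma_K\le C\Sigma'$. Combine (14) with Section D.1.

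(b) Take $\eta=\varepsilon/6$. When $A$, $K$ and $H/(1+\log_AK)$ are large enough, we have $k=K-2$, and the second factor in (14) is at least $1-\eta$. Moreover,
$$\Sigma'\ge(1-2\eta)H^3AK/3\ge(1-2\eta)\Sigma_K .$$
The claim follows from (14). ∎
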